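# Reweighted Bayes tracks a shifting comparator optimally only when experts are few

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential-weights learner can respond to a changing environment by reweighting its past: it can change temperature, discount, restart, or learn a memory kernel. We determine how well such methods can track a comparator that switches $m$ times among $K$ experts over $T$ rounds. When past rounds may receive arbitrary real, data-dependent weights, the minimax regret is $\sqrt{mT}+(mT\min\{K,T\})^{1/3}$ up to a logarithmic factor. Reweighting therefore matches fixed share until $K$ reaches about $\sqrt{mT}$, and is polynomially worse beyond that point. When the weights are nonnegative and nonincreasing with age, the minimax regret is $\Theta((m\log K)^{1/3}T^{2/3})$ for every $K\ge4$, so no learned forgetting kernel improves on the rate of one fixed discount. With many experts, averaging $n$ reweighted posteriors gives exactly the exponent $1/(2-2^{-n})$. The lower bounds allow the learner unlimited memory and computation.

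## 1 Introduction

Bayesian and multiplicative-weights updates add up evidence and exponentiate it. Their adaptive versions differ mainly in how much each past round counts. This paper asks what that freedom can achieve when the best expert changes over time.

On round $t$ the learner plays $p_t\in\Delta([K])$ and then observes $\ell_t\in[0,1]^K$. For $1\le m\le T$, its *tracking regret* is
$$
R_T^m:=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{i_1,\dots,i_T}\sum_{t=1}^T\ell_t(i_t),
$$
where the minimum is over sequences with at most $m$ switches. Fixed share guarantees $O(\sqrt{mT\log(KT)})$ [2, 3].

Balsubramani [1] gives exact regret identities for a large design space of adaptive Bayes updates. Against a fixed comparator they yield square-root bounds in an intrinsic time $V_T\le T/8$. Against a moving comparator $(\rho_t)$, the bound in [1, Appendix C.2] has the extra term $2\sum_t t\,\mathrm{TV}(\rho_{t+1},\rho_t)$. One switch halfway through makes this term linear in $T$.

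That paper also offers several devices for nonstationary play: a local update with a pressure target, restarts triggered by comparator information, and geometric pools over forgetting rates. We ask how far the shifting bound can be improved by these devices, or by any others of their kind.

### 1.1 Three ways to reweight the past

A **span rule** plays
$$
p_t(i)\propto e^{-S_t(i)},\qquad S_t=\sum_{s<t}k_{t,s}\,\ell_s. \tag{1}
$$
The *kernel* $(k_{t,s})_{s<t}$ may be any real vector, chosen anew on each round as a deterministic function of all past losses and of $m,K,T$. We call any such $S_t$ a *score*.

The prior-retempered update of [1] has $k_{t,s}=\eta_t$. The local update has $k_{t,s}=\eta_s$, including when $\eta_s$ comes from a line search on $\ell_s$. Optimistic updates whose forecasts are linear in past losses are span rules too.

A **forgetting rule** is a span rule with $0\le k_{t,1}\le\dots\le k_{t,t-1}$. This covers retempering, restarts, sliding windows and discounting, however they are triggered or tuned. It also covers the multiscale kernels $k_{t,s}=\eta\int\beta^{t-1-s}\alpha_t(d\beta)$ of [1, Appendix D.3], however $\alpha_t$ is learned.

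An **$n$-pool** plays a convex combination of $n$ distributions, each *ranked* by its own score. Here $q$ is ranked by $S$ if $S(j)\le S(i)$ implies $q(j)\ge q(i)$. The scores, distributions and mixing weights are all arbitrary functions of the past.

Write $\mathcal R_{\rm span}$, $\mathcal R_{\rm forget}$ and $\mathcal R_n$ for the minimax values of $R_T^m$ over these three classes.

### 1.2 The common mechanism: a decoy between two experts

A learner that doubts its leader $o$ needs to keep some weight on a challenger $a$. Suppose a third expert, a *decoy*, has so far had losses $(1-\lambda)\ell_s(o)+\lambda\ell_s(a)$. Under every kernel its weight is $p(o)^{1-\lambda}p(a)^\lambda$. For small $\lambda$, the decoy is nearly as heavy as the leader unless the challenger is ignored. So the adversary can either reward an ignored challenger or penalize a heavy decoy.

Penalizing the decoy breaks the linear relation. A family of decoys lasts longer, because the relation only has to hold somewhere in its convex hull. Against signed kernels each penalty uses up a dimension, and there are only $K$ dimensions. Against forgetting kernels only suffix sums matter, and two decoys can be reused indefinitely.

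### 1.3 Contributions

Up to logarithmic factors, the minimax rates are as follows. The first row is classical.

| Learner | $4\le K\le\sqrt{mT}$ | $\sqrt{mT}\le K\le T$ | $K\ge T$ |
|---|---|---|---|
| Unrestricted | $\sqrt{mT}$ | $\sqrt{mT}$ | $\sqrt{mT}$ |
| Span rule | $\sqrt{mT}$ | $(mKT)^{1/3}$ | $m^{1/3}T^{2/3}$ |
| Forgetting rule | $m^{1/3}T^{2/3}$ | $m^{1/3}T^{2/3}$ | $m^{1/3}T^{2/3}$ |

**A polynomial price for the number of experts.** Theorem 3.1 proves the second row. The rate is attained by playing the maximum-entropy distribution that agrees with fixed share on every past loss vector.

**No worst-case gain from learning to forget.** Theorem 3.2 proves the third row up to constant factors.

**The exact value of averaging.** Theorem 4.1 determines $\mathcal R_n$ up to universal constants when $K\ge T^3$.

**Guide to the paper.** Section 2 isolates the two facts about posteriors behind the table. Sections 3 and 4 state the minimax results, and Appendix A contains the proofs. Throughout, $L:=\log_2K$, $N:=\min\{K,T\}$, and $\log$ is natural. The symbols $\lesssim$ and $\asymp$ hide universal constants.

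## 2 Core identities

### 2.1 What a posterior can imitate

For $q\in\Delta([K])$, let $\Pi_tq$ maximize Shannon entropy over
$$
\{p\in\Delta([K]):\ \langle p,\ell_s\rangle=\langle q,\ell_s\rangle\text{ for all }s<t\},
$$
and let $h_t(q)$ be its entropy.

**Theorem 2.1 (Moment-matching identity).** *Let $q_1,\dots,q_{T+1}$ be the strictly positive weights of any deterministic learner. Then $p_t:=\Pi_tq_t$ is a span rule, and*
$$
\sum_{t=1}^T\mathrm{KL}(\Pi_{t+1}q_t\,\|\,p_t)=\log K-h_{T+1}(q_{T+1})+\sum_{t=1}^T\bigl(h_{t+1}(q_{t+1})-h_{t+1}(q_t)\bigr). \tag{2}
$$
*If $\gamma>0$ and $q_{t+1}\le e^\gamma q_t$ coordinatewise for all $t$, then*
$$
\sum_{t=1}^T|\langle p_t-q_t,\ell_t\rangle|\le\min\Bigl\{K-1,\ \sqrt{\tfrac12N(1+\gamma T)\log K}\Bigr\}. \tag{3}
$$

The imitation can fail only on a round that enlarges the span of the losses. Each failure spends entropy, and entropy is restored only by movement of the imitated learner.

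### 2.2 What a posterior cannot separate

**Lemma 2.2 (Decoy inequality).** *Let $p\propto e^{-S}$ and $0<\lambda\le1/4$. Let $o,a,v$ be distinct experts with $S(v)\le(1-\lambda)S(o)+\lambda S(a)$. If $p(o)\ge9/10$, then*
$$
p(a)\le9^{-1/\lambda}\le\lambda/1000.
$$

The lemma also holds for $p\propto\pi e^{-S}$ when $\pi(v)\ge\max\{\pi(o),\pi(a)\}$. The lower bounds of Section 3 therefore hold under any fixed positive prior: take the decoys to be the experts of largest prior mass.

## 3 Kernels and the number of experts

### 3.1 Arbitrary kernels

**Theorem 3.1 (Minimax tracking regret of span rules).** *For $K\ge2$, $T\ge3$ and $1\le m\le T$,*
$$
\sqrt{mT}+(mNT)^{1/3}\ \lesssim\ \mathcal R_{\rm span}\ \lesssim\ \bigl(\sqrt{mT}+(mNT)^{1/3}\bigr)\log(KT).
$$
*More precisely, let $q_t$ be fixed share with share rate $1/T$ and learning rate $\eta\in[1/T,1/2]$. With $\Lambda:=(m+1)\log(KT)$, the span rule $p_t=\Pi_tq_t$ satisfies*
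$$
R_T^m\le\frac\Lambda\eta+\frac{\eta T}8+\min\bigl\{K-1,\ \sqrt{2\eta NT\log K}\bigr\}. \tag{4}
$$

Take $K=T$ and a single switch. Every update in the $2\times2$ design space of [1], under every learning-rate controller, then has worst-case regret $\Omega(T^{2/3})$. Since $V_T\le T/8$, none of them has a tracking bound of order $(\sqrt{mV_T}+m)\,\mathrm{polylog}(KT)$.

### 3.2 Forgetting kernels

The kernel behind (4) need be neither positive nor monotone. If it must be both, having few experts no longer helps.

**Theorem 3.2 (Minimax tracking regret of forgetting rules).** *For $K\ge4$ and $mL\le T$,*
$$
\mathcal R_{\rm forget}\asymp(mL)^{1/3}T^{2/3}.
$$
*The upper bound is attained by $k_{t,s}=\eta\beta^{t-s}$, with $\eta$ and $\beta$ depending only on $m,K,T$.*

A learned geometric pool over a continuum of forgetting rates therefore has no better worst-case rate than one well-chosen member of the pool.

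## 4 Arithmetic pools of posteriors

A geometric pool of posteriors of the form (1) is again of the form (1). An arithmetic pool, such as the outer controller of [1, Section 4.2], generally is not. The next theorem measures the gain.

**Theorem 4.1 (Minimax tracking regret of $n$-pools).** *Let $K\ge\max\{2,T^3\}$ and $mL\le T$. Uniformly over $n\ge1$,*
$$
\mathcal R_n\asymp(mL)^{1-\alpha_n}T^{\alpha_n},\qquad \alpha_n:=\frac1{2-2^{-n}}.
$$
*The upper bound is attained by pooling $n$ periodically restarted instances of Hedge.*

The exponents are $2/3,\ 4/7,\ 8/15,\dots$, so no fixed pool size reaches $1/2$. The restriction concerns only the distribution that is played. The learner may store every loss, simulate any number of algorithms, and choose $n$ new components on each round.

The lower bound uses only ranking. It therefore also covers components given by follow-the-regularized-leader with any symmetric strictly convex regularizer. At $n=1$, together with Theorem 3.2, it gives $\mathcal R_{\rm span}\asymp(mL)^{1/3}T^{2/3}$ for $K\ge T^3$, with no logarithmic gap.

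## 5 Related work

### 5.1 Forgetting and restarting

Upper bounds of order $T^{2/3}$ are familiar for restarts [4] and for discounted follow-the-regularized-leader [5]. The upper half of Theorem 3.2 is the same tradeoff.

The earlier lower bounds we know constrain the weighting in advance. Jacobsen and Cutkosky [6] show that a family of undiscounted follow-the-regularized-leader methods fails in dynamic regret. Baby and Wang [7] show that linear forecasters are suboptimal under square loss. Mhaisen and Iosifidis [8] prove a tracking lower bound for a lazy learner with a fixed restart period. The lower bounds here let the whole kernel depend on the data.

### 5.2 Spans and entropy projections

Warmuth and Vishwanathan [9] use Hadamard matrices against regression algorithms whose weights lie in the span of the examples. We borrow that device for learners whose *log*-weights lie in a span. The Pythagorean identity behind (2) is Csiszár's [10]. Combining it with Pinsker's inequality comes from totally corrective boosting [11, 12]. In Theorem 2.1 the target moments move, and concavity bounds the cost of that movement.

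### 5.3 Mixtures of restarted learners

Mixing restarted learners is the standard route to tracking [13, 14]. The closest precedent for Theorem 4.1 is Lu and Hazan [15]. They use doubly exponential lifetimes to obtain interval regret $\tilde O(|I|^{(1+\epsilon)/2})$ from $O(\epsilon^{-1}\log\log T)$ instances, and our upper bound adapts that idea. Their negative result concerns a recursion in the analysis and is not a regret lower bound. The exponents $1/(2-2^{-n})$, and the grid that produces them, also occur in batched bandits [16].

## 6 Discussion

The barrier comes from the form of the posterior and is not computational. Fixed share runs in $O(K)$ time per round. It escapes because its play on round $t$ is an arithmetic mixture of $t$ restarted posteriors.

The results concern kernels that are determined by the past losses. Sampling an expert from $p_t$ changes nothing, but drawing the kernel itself at random is a way of playing a mixture. Nonlinear score transforms and external side priors, both allowed in [1], can leave the span and are not covered.

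Three questions remain open here: the logarithmic gap in Theorem 3.1, forgetting rules with fewer than four experts, and the exact rate for nonnegative, nonmonotone kernels when $K\ll T$.

## Appendix A: Proofs

### A.1 Conventions and standard tools

For $\tilde q\propto qe^{-\eta\ell}$ with $\ell\in[0,1]^K$, Hoeffding's lemma gives
$$
\langle q,\ell\rangle-\ell(i)\le\frac\eta8+\frac1\eta\log\frac{\tilde q(i)}{q(i)}. \tag{5}
$$
Hence Hedge tuned for $W$ rounds has regret at most $\sqrt{(W/2)\log K}$ on every prefix of those rounds.

The lower bounds specify *signed losses* $x_t\in[-1,1]^K$ and set $\ell_t=(1+x_t)/2$. This halves regret. Up to a constant common to all experts, a score has the form $S=\sum_{s<t}k_sx_s$, where we suppress $t$ and absorb the factor $1/2$.

In the three main constructions, an *anchor* $o$ always has $x_t(o)=0$, and unused experts have $x_t=1$. A construction that ends early is padded with $x_t=0$. The learner is deterministic, so a construction that inspects $p_t$ still produces a fixed sequence.

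**Lemma A.1 (Classical lower bound).** *If $d\ge1$ is an integer with $2^d\le K$ and $md\le T$, then every learner has worst-case $R_T^m\ge\sqrt{mdT}/4$.*

*Proof.* We use Khintchine's inequality $\mathbb E|\sum_s\sigma_sk_s|\ge\|k\|_2/\sqrt2$ for independent uniform signs [17]. Label the experts by $z\in\{\pm1\}^d$, using every label at least once. Form $m$ segments, each with $d$ blocks of $w=\lfloor T/(md)\rfloor$ rounds. In block $b$ set $x_t(z)=\sigma_tz_b$.

The learner's expected signed loss is zero. The best expert of a segment has expected signed loss at most $-d\sqrt{w/2}$. Sum over segments, halve, and use $w\ge T/(2md)$. ∎

The next lemma is a standard Kashin-type embedding.

**Lemma A.2.** *There is a sign matrix $G$ with $J=100T$ rows and $T$ columns such that $J^{-1}\sum_j|\langle G_j,k\rangle|\ge\|k\|_2/2$ for all $k\in\mathbb R^T$.*

*Proof.* Take independent uniform entries. With independent signs $\xi_j$, symmetrization and the contraction principle [18] give
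$$
\mathbb E\sup_{\|k\|_2=1}\Bigl(\mathbb E|\langle G_1,k\rangle|-\frac1J\sum_j|\langle G_j,k\rangle|\Bigr)\le\frac2J\,\mathbb E\Bigl\|\sum_j\xi_jG_j\Bigr\|_2\le2\sqrt{T/J}=\frac15.
$$
Khintchine's inequality and $1/\sqrt2-1/5>1/2$ finish the proof. ∎

**Phase accounting.** The two constructions for Section 3 have $P$ phases, some of which are declared *won*. The comparator follows a challenger for one interval in each won phase, and follows the anchor otherwise. We stop the sequence at the end of the $\lceil m/2\rceil$-th such interval, if there is one. The comparator then switches at most $2\lceil m/2\rceil-1\le m$ times.

Suppose each won phase contributes signed regret at least $g_1$ and every other phase at least $g_2$, where $0<g_2\le g_1$. Then
$$
R_T^m\ge\tfrac12\min\{mg_1/2,\ Pg_2\}. \tag{6}
$$

### A.2 Proofs for Section 2 (core identities)

*Proof of Theorem 2.1.* The feasible set defining $p_t$ contains the strictly positive point $q_t$. Entropy has infinite inward slope at the boundary of the simplex, so $p_t$ is strictly positive. The Lagrange conditions give $\log p_t\in\operatorname{span}\{\mathbf 1,\ell_1,\dots,\ell_{t-1}\}$, which is (1).

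The distribution $p':=\Pi_{t+1}q_t$ lies in the same feasible set. Hence $\langle p',\log p_t\rangle=\langle p_t,\log p_t\rangle$, and
$$
\mathrm{KL}(p'\|p_t)=h_t(q_t)-h_{t+1}(q_t).
$$
Summing and using $h_1\equiv\log K$ proves (2).

Each $h_t$ takes values in $[0,\log K]$. It is concave, because a mixture of maximizers is feasible for the corresponding mixture of targets. If $q_{t+1}\le e^\gamma q_t$, then $q_t=e^{-\gamma}q_{t+1}+(1-e^{-\gamma})q'$ for some distribution $q'$. So $h_{t+1}(q_t)\ge e^{-\gamma}h_{t+1}(q_{t+1})$. Each term in the last sum of (2) is thus at most $\gamma\log K$, and (2) is at most $(1+\gamma T)\log K$.

Put $e_t:=\langle p_t-q_t,\ell_t\rangle=\langle p_t-p',\ell_t\rangle$. Pinsker's inequality gives $2e_t^2\le\mathrm{KL}(p'\|p_t)$. Also $e_t=0$ whenever $\ell_t\in\operatorname{span}\{\mathbf 1,\ell_1,\dots,\ell_{t-1}\}$, so at most $\min\{K-1,T\}$ of the $e_t$ are nonzero. The bound $|e_t|\le1$ and Cauchy–Schwarz give the two branches of (3). ∎

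*Proof of Lemma 2.2.* The hypothesis gives $p(v)\ge p(o)^{1-\lambda}p(a)^\lambda$. Therefore
$$
\frac19\ge\frac{p(v)}{p(o)}\ge\Bigl(\frac{p(a)}{p(o)}\Bigr)^\lambda\ge p(a)^\lambda.
$$
Finally, $y\,9^{-y}\le4/6561<1/1000$ for $y=1/\lambda\ge4$. ∎

### A.3 Proofs for Section 3 (kernels)

#### Proof of Theorem 3.1: lower bound

**Experts.** Let $P\ge1$ be an integer and let $4\le F\le W$ be powers of two, with $4PF\le K$ and $3PW\le T$. Set
$$
\varepsilon:=\frac1{8\sqrt F},\qquad\lambda:=\frac{\varepsilon F}W\le\frac18.
$$
Each phase $j\in[P]$ has its own challenger $a_j$ and its own $2F$ decoys. The decoys are indexed by the vectors $v$ that are rows, or negated rows, of an $F\times F$ Hadamard matrix. With the anchor, this uses at most $4PF$ experts.

**Losses.** Outside phase $j$, the challenger $a_j$ has signed loss $1$ and its decoys have signed loss $\lambda$. During phase $j$, let $\mu_t$ be the learner's mass on that phase's decoys. There are three types of round.

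| Type | Condition | $x_t(a_j)$ | $x_t(v)$ |
|---|---|---|---|
| reward | $p_t(o)\ge9/10$ | $-1$ | $-\lambda$ |
| wait | $p_t(o)<9/10,\ \mu_t<1/20$ | $\lambda$ | $\lambda^2$ |
| split | $p_t(o)<9/10,\ \mu_t\ge1/20$ | $0$ | $\varepsilon+\sigma_fv_f/8$ |

Here $f$ numbers the split rounds of the phase, and the sign $\sigma_f$ is chosen so that $\sigma_f\sum_vp_t(v)v_f\ge0$.

The phase ends once it contains $W/4$ reward rounds, $W$ wait rounds, or $F$ split rounds. It is won in the first case. It lasts at most $3W$ rounds.

**Some decoy always satisfies Lemma 2.2.** Fix a round of phase $j$ and any real kernel. Let $\kappa\in\mathbb R^F$ list the kernel's values on this phase's split rounds so far, padded with zeros. On every other past round, $x_s(v)=\lambda x_s(a_j)$. Hence
$$
S(v)-\lambda S(a_j)=\varepsilon\sum_f\kappa_f+\frac18\sum_f\kappa_f\sigma_fv_f.
$$
The first term is at most $\varepsilon\sqrt F\|\kappa\|_2=\|\kappa\|_2/8$. By orthogonality, the second sum has mean square $\|\kappa\|_2^2$ over the decoys. The decoys are closed under negation, so this sum is at most $-\|\kappa\|_2$ for some $v$. That decoy has $S(v)\le\lambda S(a_j)$, while $S(o)=0$.

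**Regret in one phase.** The learner's signed loss has the following lower bounds.

- On a reward round, Lemma 2.2 gives $p_t(a_j)\le\lambda/1000$, and $\mu_t\le1/10$. The loss is at least $-\lambda/1000-\lambda/10\ge-\lambda/9$.
- On a wait round, more than $1/20$ of the mass lies outside the anchor and the current decoys. The loss is at least $\lambda/20$.
- On a split round, the choice of sign makes the loss at least $\varepsilon/20$.

Since $\varepsilon F=\lambda W$, a phase that is not won gives signed regret to the anchor of at least
$$
\frac{\lambda W}{20}-\frac{\lambda W}{36}=\frac{\sqrt F}{360}.
$$
In a won phase, the challenger's total is at most $-W/4+\lambda W\le-W/8$, and the learner's is at least $-\lambda W/36$. The signed regret is at least $W/9$. By (6),
$$
R_T^m\ge\tfrac1{720}\min\{mW,\ P\sqrt F\}. \tag{7}
$$

**Parameters.** Let $R:=(mNT)^{1/3}$. If $R<3\sqrt{mT}$, Lemma A.1 with $d=1$ proves the bound. Otherwise put
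$$
P_*:=\frac{mT}R\ge1,\qquad W_*:=\frac Rm,\qquad F_*:=\frac{R^4}{(mT)^2}\ge81.
$$
Then $P_*W_*=T$, $P_*F_*=N$ and $P_*\sqrt{F_*}=R$. In particular $F_*\le W_*$.

Take $P=\lceil P_*\rceil$. Let $F$ and $W$ be the largest powers of two not exceeding $F_*/8$ and $W_*/8$ respectively. All the constraints hold, with $mW\ge R/16$ and $P\sqrt F\ge R/4$. Now (7) gives $R_T^m\gtrsim R\ge\sqrt{mT}$. ∎

#### Proof of Theorem 3.1: upper bound

Fixed share starts from the uniform distribution and updates by
$$
\tilde q_t\propto q_te^{-\eta\ell_t},\qquad q_{t+1}=\Bigl(1-\frac1T\Bigr)\tilde q_t+\frac{\mathbf 1}{KT}.
$$
The ratio $\tilde q_t(i_t)/q_{t+1}(i_{t+1})$ is at most $KT$ at a switch and at most $(1-1/T)^{-1}$ otherwise. Summing (5) bounds the regret of $q_t$ by
$$
\frac{\eta T}8+\frac{\log K+m\log(KT)+1}\eta\le\frac{\eta T}8+\frac\Lambda\eta.
$$

Every coordinate of $q_t$ is at least $\delta:=1/(2\eta KT)$. This holds initially because $\eta\ge1/T$. It persists because $q_{t+1}(i)\ge(1-2\eta)q_t(i)+2\eta\delta$. Consequently
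$$
q_{t+1}\le(e^\eta+2\eta)q_t\le e^{3\eta}q_t.
$$
Apply (3) with $\gamma=3\eta$, and use $1+3\eta T\le4\eta T$, to obtain (4).

Finally choose
$$
\eta=\min\Bigl\{\frac12,\ \sqrt{\frac\Lambda T},\ \Bigl(\frac{\Lambda^2}{NT\log K}\Bigr)^{1/3}\Bigr\},
$$
which is at least $1/T$. Then (4) is $\lesssim\Lambda+\sqrt{\Lambda T}+(\Lambda NT\log K)^{1/3}$. Since $\Lambda\le2m\log(KT)$ and $m\le T$, the claim follows. ∎

#### Proof of Theorem 3.2: lower bound

Let $d:=\lfloor\log_2(K-2)\rfloor$, so that $L/3\le d\le L$. If $T<5md$, Lemma A.1 already gives regret of order $T$. Otherwise set
$$
u:=\Bigl\lfloor\Bigl(\frac T{5md}\Bigr)^{1/3}\Bigr\rfloor,\qquad\lambda:=\frac1{4u},\qquad P:=mu.
$$

**Experts and phases.** Use the anchor, one challenger $a$, and decoys $z\in\{\pm1\}^d$. A phase consists of $d$ *stages* of $u^2$ rounds each, followed by $4du^2$ *drop* rounds. The $P$ phases fit in $T$ rounds. On a drop round, $x_t(a)=1$ and the decoys have signed loss $0$.

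During the stages, the decoys accumulate the quadratic score of a random walk $X\in\{-u,\dots,u\}^d$, which starts each phase at $0$. Define
$$
\Phi(X,z):=\lambda\bigl(\|X\|_2^2-2u\langle X,z\rangle\bigr).
$$

**Losses.** A round of stage $b$ is *active* if $|X_b|<u$. On an inactive round the challenger and decoys have signed loss $0$. On an active round, draw an independent uniform sign $\sigma$, move $X$ to $X'=X+\sigma e_b$, and put
$$
D(z):=\Phi(X',z)-\Phi(X,z)=\lambda\bigl(2\sigma(X_b-uz_b)+1\bigr).
$$

- If $p_t(o)\ge9/10$, it is a *reward* round, with $x_t(a)=-1$ and $x_t(z)=D(z)-\lambda$.
- Otherwise it is a *wait* round, with $x_t(a)=1$ and $x_t(z)=D(z)$.

These losses lie in $[-1,1]$ because $|X_b-uz_b|\le2u-1$. The conditional mean of $D(z)$ is $\lambda$.

**Some decoy always satisfies Lemma 2.2.** Fix an active round $t$ with current position $X$. Let $\nu$ be the product distribution on decoys with mean $X/u$. Then
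$$
\phi(Y):=\mathbb E_{z\sim\nu}\Phi(Y,z)=\lambda\bigl(\|Y-X\|_2^2-\|X\|_2^2\bigr)
$$
is minimized at $Y=X$. It varies by at most $4\lambda du^2$ over the cube.

Put $y_s:=\mathbb E_\nu x_s(z)-\lambda x_s(a)$. On every stage round, $y_s$ is at most the increment of $\phi$ along the walk. On every drop round, $y_s=-\lambda$.

Within the current phase, a sum of the $y_s$ from any round up to $t-1$ is at most $\phi(X)-\phi(Y)\le0$, where $Y$ is the position at that round. A suffix of a completed phase also has nonpositive sum. Indeed, either it contains only drop rounds, or it contains all $4du^2$ of them and they cancel the variation of $\phi$. Thus every suffix sum of $y_1,\dots,y_{t-1}$ is nonpositive.

A forgetting kernel is a nonnegative combination of suffix indicators. Hence $\mathbb E_\nu S(z)\le\lambda S(a)$, and some decoy has $S(z)\le\lambda S(a)$.

**Regret in one phase.** By Lemma 2.2, the learner's conditional expected signed loss on a reward round is at least $-\lambda/1000$. On a wait round it is at least $\lambda/10$. On all other rounds it is nonnegative.

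Suppose stage $b$ has $\zeta$ active rounds and ends at position $X_b$. Optional stopping gives $\mathbb E\zeta=\mathbb EX_b^2$. Always $\zeta+X_b^2\ge u^2$, so $\mathbb E\zeta\ge u^2/2$.

Let $A_j$ and $B_j$ be the expected numbers of reward and wait rounds in phase $j$. Then $du^2/2\le A_j+B_j\le du^2$. Declare the phase won if $B_j<du^2/8$. This designation is not random.

In a won phase $A_j-B_j\ge du^2/4$. Following $a$ through the stages gives expected signed regret at least
$$
\frac{du^2}4-\frac{\lambda du^2}{1000}\ge\frac{du^2}5.
$$
In any other phase, the expected signed regret to the anchor is at least
$$
\lambda du^2\Bigl(\frac1{80}-\frac1{1000}\Bigr)\ge\frac{du}{400}.
$$
Applying (6) in expectation gives $\mathbb ER_T^m\ge mdu^2/800\gtrsim(mL)^{1/3}T^{2/3}$. Some realization of the signs achieves at least this much. ∎

#### Proof of Theorem 3.2: upper bound

Put $W:=L^{1/3}(T/m)^{2/3}\ge L\ge2$, $\beta:=1-1/W$ and $\eta:=\sqrt{L/W}$. With $\tilde p_t\propto p_te^{-\eta\ell_t}$, the rule satisfies $p_{t+1}\propto\tilde p_t^{\,\beta}$. Since $\sum_i\tilde p_t(i)^\beta\le K^{1-\beta}$, we have $p_{t+1}\ge K^{-1/W}\tilde p_t$. Scores lie in $[0,\eta W]$, so $-\log p_t(i)\le L+\eta W$.

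Summing (5) over each constant segment of the comparator gives
$$
R_T^m\le(m+1)\Bigl(\frac L\eta+W\Bigr)+T\Bigl(\frac\eta8+\frac L{\eta W}\Bigr)\le6(mL)^{1/3}T^{2/3}.\qquad∎
$$

### A.4 Proofs for Section 4 (pools)

#### Proof of Theorem 4.1: lower bound

**Scales.** Let $d:=\lceil L/6\rceil$, $\tau:=T/(md)\ge1$ and $r:=\tau^{\alpha_n}$. It suffices to prove a lower bound of order $mdr$.

Note that $r^2=\tau\,r^{2^{-n}}$. Lemma A.1 therefore suffices if $r^{2^{-n}}<4$, and also if $T$ is below any fixed constant. So assume $r^{2^{-n}}\ge4$, which implies $2^n\le\log_4T$, and assume $T$ is large. Define
$$
w_i:=4^{\,n+1-i}\,r^{\,2-2^{1-i}},\qquad0\le i\le n+1.
$$
Then $1\le w_0\le\dots\le w_{n+1}=\tau$ and $w_i/\sqrt{w_{i-1}}=2^{n-i}r$.

**Challengers.** For each level $i\in[n+1]$, cut the horizon into blocks of $W_i:=d\lfloor w_i\rfloor$ rounds, the last possibly shorter. Put $\varepsilon_i:=1/(8\sqrt{w_{i-1}})$. Each block has its own challenger, whose signed loss is $1/2$ before the block and $0$ after it. During the block the challenger is *live*: its signed loss is $-\varepsilon_i$ when it is *rewarded* and $0$ otherwise. Every round has exactly $n+1$ live challengers.

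**Decoys.** There are two kinds, and each decoy appears in $T$ identical copies.

- For challengers $a,a'$ with overlapping blocks at levels $i>i'$, put
$$
y_s:=(1-2\varepsilon_i)x_s(a)+2\varepsilon_ix_s(a').
$$
Their *shadow* has signed loss $2\max\{y_s,0\}\in[0,1]$.
- For each row $j$ of the matrix in Lemma A.2 and each $z\in\{\pm1\}^d$, a *noise* decoy has signed loss $\sigma_s\,z_{s\bmod d}\,G_{js}$. The sign $\sigma_s$ is chosen so that the noise decoys contribute a nonnegative total to the learner's loss on round $s$.

There are at most $\binom{n+1}2T$ overlapping pairs. The total number of experts is therefore at most
$$
2^{d+7}(n+1)^2T^2\le2^8(n+1)^2K^{5/6}.
$$
For large $T$ this is at most $K$, because $K^{1/6}\ge\sqrt T$.

**No score ranks two live challengers ahead of all decoys.** Fix a round $t$ and a kernel $k$, extended by zero from round $t$ on. Let $S^*$ be the least decoy score. Take live challengers $a,a'$ at levels $i>i'$, and let $I$ be the block of $a'$.

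Before $I$ we have $y_s\ge-\varepsilon_i+\varepsilon_i=0$. Within $I$ we have $y_s\ge-2\varepsilon_i$. Hence
$$
\max\{S(a),S(a')\}\ge\sum_sk_sy_s\ge\tfrac12S(\text{shadow})-2\varepsilon_i\sum_{s\in I}|k_s|. \tag{8}
$$

Let $k^{(b)}$ be the restriction of $k$ to residue class $b$ modulo $d$. Optimizing over $z$, averaging over $j$, and applying Lemma A.2 to each class gives
$$
\min_{j,z}S(j,z)\le-\frac12\sum_b\|k^{(b)}\|_2\le-\frac1{2\sqrt{w_{i'}}}\sum_{s\in I}|k_s|\le-4\varepsilon_i\sum_{s\in I}|k_s|.
$$
The middle step holds because $I$ meets each class in at most $w_{i'}$ rounds. The last step uses $w_{i'}\le w_{i-1}$.

So the right side of (8) is at least the average of two decoy scores, and hence at least $S^*$. At most one live challenger can have a score below $S^*$.

**Rewards.** In a ranked distribution, a challenger with score at least $S^*$ has weight at most $1/T$, since $T$ decoy copies are at least as heavy. There are $n$ components and $n+1$ live challengers. So some live challenger has weight at most $1/T$ in every component, and hence in $p_t$. The adversary rewards one such challenger on each round. The learner's total signed loss is then at least $-1/8$.

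There are $T$ rewards in all, and $\sum_{i=1}^{n+1}2^{-(n+2-i)}<1$. Some level $i$ therefore receives at least $2^{-(n+2-i)}T$ rewards. That level has between $m$ and $2T/W_i$ blocks, because $W_i\le T/m$. Its $m$ most rewarded blocks contain at least $2^{-(n+2-i)}mdw_i/4$ rewards.

Let the comparator start at the anchor and move to the challenger of each of these blocks when the block begins. It switches at most $m$ times. Its signed loss is at most
$$
-\frac{md}{32}\,2^{-(n+2-i)}\frac{w_i}{\sqrt{w_{i-1}}}=-\frac{mdr}{128}.
$$
Thus $R_T^m\ge mdr/256-1/16$. Since $mdr\ge\sqrt T$, this is of order $mdr$ for large $T$. ∎

#### Proof of Theorem 4.1: upper bound

Now put $\tau:=T/(mL)$, $r:=\tau^{\alpha_n}$ and $b_n:=\tau^{1/(2^{n+1}-1)}=r^{2^{-n}}$, so that $r=\sqrt{\tau b_n}$.

**Components.** First suppose $b_n\ge4$. For $1\le i\le n+1$ define $v_i:=4^{-(n+1-i)}r^{2-2^{1-i}}$. Then
$$
1\le v_1\le\dots\le v_{n+1}=\tau,\qquad v_1\le\frac r4,\qquad\frac{v_{i+1}}{\sqrt{v_i}}=2^{\,1-n+i}\,r.
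$$
Component $i\le n$ is Hedge, tuned for $W_i:=\lceil Lv_i\rceil\le2Lv_i$ rounds and restarted every $W_i$ rounds. On an interval $I$ that begins at one of its restarts, its regret is at most
$$
\Bigl(\frac{|I|}{W_i}+1\Bigr)\sqrt{\frac{LW_i}2}\le\frac{|I|}{\sqrt{v_i}}+L\sqrt{v_i}.
$$

**Relays.** Each set of at most $m$ switch times divides the horizon into segments and defines a *relay* as follows. Within a segment, use component 1 up to its first restart. From then on, once component $i<n$ has restarted and is in use, keep it until the next restart of component $i+1$ and then pass to that component. Keep component $n$ until the segment ends.

The initial wait lasts at most $W_1$ rounds. After it, component $i<n$ is used for at most $W_{i+1}$ rounds. Since $\sqrt{v_i}\le v_{i+1}/\sqrt{v_i}$, the relay's regret on a segment $I$ is at most
$$
2Lv_1+3L\sum_{i=1}^n\frac{v_{i+1}}{\sqrt{v_i}}+\frac{|I|}{\sqrt{v_n}}\le13Lr+\frac{|I|}{\sqrt{v_n}}.
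$$
There are at most $2m$ segments, and $T/\sqrt{v_n}=2mLr$. The relay with the comparator's switch times therefore has regret at most $28mLr$.

Run Hedge over the at most $T^m$ relays. This adds at most $\sqrt{(mT/2)\log T}\le mLr$. Every relay plays one of the $n$ components on each round, so the resulting learner is an $n$-pool.

**The case $b_n<4$.** Take the largest $n'\ge1$ with $b_{n'}\ge4$. Then $n'<n$ and $b_{n'}\le b_{n'+1}^3<64$. Using $n'$ components gives regret $\lesssim mL\sqrt\tau\le mLr$. If no such $n'$ exists, then $\tau<64$, and the trivial bound $T\le8mLr$ suffices. ∎

## References

1. A. Balsubramani. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.
2. M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
3. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
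4. O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
5. K. Ahn, Z. Zhang, Y. Kook and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. *ICML*, 2024.
6. A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
7. D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.
8. N. Mhaisen and G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.
9. M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
10. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
11. J. Kivinen and M. K. Warmuth. Boosting as entropy projection. *COLT*, 1999.
12. M. K. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
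13. E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
14. A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 2012.
15. Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
16. V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
17. S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
18. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
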